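# Recovering Hidden States under a Mixture of Covariance Structures: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a hidden Markov chain switches among dependent Gaussian processes, the forward–backward algorithm is unavailable and the posterior is spread over $M^n$ state sequences. This paper determines how fast the covariances must decay for that posterior to be tractable. Suppose that the covariances at lag $h$ are $O(h^{-\alpha})$. For $\alpha\ge1$, a particle sampler draws the entire state sequence in polynomial time with arbitrarily small expected total variation error, whatever the transition rates and the fixed signal-to-noise ratio. For every $\alpha<1$, we construct one fixed four-state model with smooth stationary curves, together with a sequence of sampling designs, on which 99% of the states can be recovered but no polynomial-time algorithm beats random guessing. This lower bound assumes the hardness of learning parity with noise. Under the bipartite planted clique assumption, the threshold is also $\alpha=1$ for two states and equally spaced observations. The boundary differs from the one between short and long memory: the hard four-state model has summable covariances, whereas fractionally integrated noise is tractable.

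**Keywords:** Conditionally dependent data, Continuous-time hidden Markov model, Gaussian process, Particle filter, Statistical–computational gap

## 1 Introduction

Many continuously monitored signals alternate between regimes that differ in their covariance structure. Motivated by gait recordings, Yu, Wang and Shi (2025) model such a signal by a hidden Markov chain that selects, at each time, one of $M$ dependent Gaussian processes (GPs). They identify the central obstacle. The observations remain dependent given the states, so the forward–backward algorithm (Rabiner 1989) does not apply and one faces $M^n$ sequences. Their curve-based Metropolis–Hastings scheme performs well in experiments, but comes with no bound on the work needed to reach the posterior. Fischer (2026) treats related models by a Laplace approximation. The underlying question is whether conditional dependence really makes the problem intractable and, if so, how much dependence it takes.

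Existing upper bounds do not settle this. Andrieu et al. (2018) and Huggins and Roy (2019) control particle samplers through uniform bounds on likelihood ratios, which Gaussian observations need not satisfy. Lindsten et al. (2015) average over the data under moment conditions on a state-space model. Golowich et al. (2026) give general bounds in terms of coverage and of divergences between the intermediate and final targets. In the present model those divergences are themselves sums over exponentially many paths.

Existing lower bounds concern other settings. Lerner and Parr (2001) prove worst-case NP-hardness for conditionally Gaussian networks. Mossel and Roch (2005) and Han et al. (2024) obtain cryptographic hardness for learning or predicting an unknown hidden Markov model with a growing number of states. Gupta et al. (2024) obtain hardness of posterior sampling by building a one-way function into the prior. Here the parameters are known, the data come from the model, and the prior on the states is a small Markov chain.

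The contributions are as follows. (1) We bound the cost of posterior sampling by a ratio of Gaussian determinants. The cost is polynomial whenever the covariances are $O(1/h)$, and also for standard long-memory and state-space kernels. (2) For every slower power of decay, we exhibit a single stationary model whose states are statistically recoverable but computationally unpredictable. (3) We show that the same threshold holds with two states and equally spaced observations. The lower bounds apply to all polynomial-time algorithms and rest on standard complexity assumptions.

Section 2 describes the model and the computational problem, and Section 3 gives the sampler. Section 4 states the theorems. Section 5 applies the upper bound to common covariance families, and Section 6 concludes. The theorems are proved in the appendices.

## 2 Functional Regression with Switching Covariance Structures

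### 2.1 The Model

At times $t_1<\cdots<t_n$, called the design, we observe
$$y_i=f_{z_i}(t_i)+\epsilon_i,\qquad z_i=z(t_i),\qquad \epsilon_i\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2),\quad\sigma>0. \tag{1}$$
Here $z(t)$ is a continuous-time Markov chain with $M$ states, and $(f_1,\dots,f_M)$ is a centered GP with $k_{ab}(s,t)=\operatorname{Cov}(f_a(s),f_b(t))$. The chain, the curves and the noise are independent. Given $z=(z_1,\dots,z_n)$,
$$y\sim N(0,\Sigma_z),\qquad \Sigma_z=K_z+\sigma^2I_n,\qquad K_z=\{k_{z_iz_j}(t_i,t_j)\}_{i,j}.$$

**Condition $D(\alpha,C)$.** Consecutive observation times are at least one unit apart, and
$$|k_{ab}(t_i,t_j)|\le C\sigma^2|t_i-t_j|^{-\alpha}\qquad\text{for all }a,b\text{ and }i\ne j.$$

### 2.2 Bayesian Inference

Given $z$ and $y$, the curves have an explicit Gaussian posterior. Joint inference therefore reduces to sampling from $p(z\mid y)$.

An algorithm receives the parameters, the design and $y$, and returns a sequence $\hat z$ with law $\hat p(\cdot\mid y)$. Its *sampling error* is
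$$\mathrm E\,\mathrm{TV}\big[p(\cdot\mid y),\hat p(\cdot\mid y)\big].$$
The expectation is over data from (1), and also over the design if that is random. Its *accuracy* is $n^{-1}\sum_i\mathbb I(\hat z_i=z_i)$.

Upper bounds count arithmetic operations, including elementary functions and random draws. Lower bounds concern randomized polynomial-time algorithms that read real inputs to polynomially many digits. As usual, the reductions are described with exact continuous variables; generating them to sufficient polynomial precision adds $o(1)$ to the errors.

## 3 Sequential Sampling Scheme for the Hidden States

We integrate out the curves, as in the mixture Kalman filter (Chen and Liu 2000), and use fully adapted resampling (Pitt and Shephard 1999).

**Algorithm 1.** Start with $N$ copies $X_0^1,\dots,X_0^N$ of the empty sequence. For $m=0,\dots,n-1$:

1. For each particle $i$ and state $a$, compute
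$$W_m(i,a)=p(z_{m+1}=a\mid z_{1:m}=X_m^i)\;p\big(y_{m+1}\mid z_{1:m+1}=(X_m^i,a),\,y_{1:m}\big).$$
2. Draw $X_{m+1}^1,\dots,X_{m+1}^N$ independently from the extensions $(X_m^i,a)$, with probabilities proportional to $W_m(i,a)$.

Return $\hat z=X_n^1$ and the likelihood estimate $\hat p(y)=\prod_m\{N^{-1}\sum_{i,a}W_m(i,a)\}$.

Each particle carries a Cholesky factor, which can be copied or extended in $O(n^2)$ operations. The total cost is $O(NMn^3)$, so the question is how large $N$ must be.

## 4 Theoretical Results

We first give the upper bounds and then the matching lower bounds.

### 4.1 Error of the Sampling Scheme

Let $\Sigma_z^-$ and $\Sigma_z^+$ be the diagonal blocks of $\Sigma_z$ indexed by $1,\dots,m$ and by $m+1,\dots,n$. Define
$$\Delta=\max_{z,\ 1\le m<n}\frac{|\Sigma_z^-|\,|\Sigma_z^+|}{|\Sigma_z|}.$$
Thus $\frac12\log\Delta$ is the largest mutual information between past and future observations when the states are known. Sharan et al. (2018) use past–future information to bound prediction error. Here it controls the number of particles.

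**Theorem 1.** *For every model (1) and every design, the output of Algorithm 1 satisfies*
$$\max\Big\{\mathrm E\,\mathrm{TV}[p(\cdot\mid y),\hat p(\cdot\mid y)],\ \ \mathrm E\,\mathrm{KL}[p(\cdot\mid y),\hat p(\cdot\mid y)],\ \ \mathrm E\big(\sqrt{\hat p(y)/p(y)}-1\big)^2\Big\}\le n\sqrt{\frac{3M\Delta}{N}}.$$

Appendix A contains the proof. No stationarity or mixing assumption is made.

**Remark 1.** Unknown parameters with a prior on $M'$ values can be appended to the hidden state. The same proof then covers the joint posterior, with $MM'$ in place of $M$ and with $\Delta$ maximized over the parameter values.

### 4.2 Polynomial Cost for $\alpha\ge1$

**Theorem 2.** *Under $D(\alpha,C)$,*
$$\log\Delta\le C^2\sum_{h=1}^{n-1}h^{1-2\alpha}.$$
*Hence Algorithm 1 attains sampling error at most $\varepsilon$ with $O_{\alpha,C}(Mn^2/\varepsilon^2)$ particles if $\alpha>1$, and with $O_C(Mn^{2+C^2}/\varepsilon^2)$ particles if $\alpha=1$.*

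Appendix B contains the proof.

### 4.3 Hardness of State Recovery for $\alpha<1$

We use the standard assumption that learning parity with noise is hard (Blum et al. 1993). The *advantage* of a test is the absolute difference between its acceptance probabilities under two hypotheses.

**Assumption (LPN).** There is a rational $\eta\in(0,1/2)$ with the following property. Let $\xi$ be uniform on $\mathbb F_2^\kappa$. Consider polynomially many samples $(x_i,\zeta_i)$, where the $x_i$ are independent and uniform on $\mathbb F_2^\kappa$, and $\zeta_i$ is $x_i\cdot\xi$ flipped independently with probability $\eta$. Every polynomial-time test between these samples and uniformly random pairs has advantage $o(1)$ as $\kappa\to\infty$.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/10]$. There is a single model (1), not depending on $n$, with $M=4$, $\sigma=1$, a stationary chain with equal transition rates, and a smooth stationary kernel. The kernel is absolutely summable over integer lags and satisfies $D(\alpha,1)$ on every integer design. There is also a sequence of random integer designs, with sizes $n\to\infty$, generated in polynomial time and independently of the process, such that:*

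*(a) Some estimator has accuracy at least $1-\varepsilon$ with probability tending to one.*

*(b) Under (LPN), the accuracy of every polynomial-time algorithm converges in probability to $1/4$, even after the best relabeling of the states.*

*(c) Under (LPN), the sampling error of every polynomial-time algorithm converges to one.*

Appendix C contains the proof. Its idea is as follows. When $\alpha<1$, weak correlations at increasing lags determine the states on a long block up to one unknown shift of the labels. Correlations at still longer lags reveal linear equations between the shifts of different blocks. One universal kernel contains all the equations that might be needed, and the observation times select those that are seen. They are selected so that finding the shifts amounts to decoding a random linear code.

**Remark 2.** Unequal spacing is needed for (a) and (b) to hold together. For a fixed stationary model observed at $t_i=i$, martingale convergence shows that the Bayes classifier based on a sufficiently large fixed window has nearly optimal expected accuracy. That classifier runs in linear time.

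### 4.4 Hardness with Two States and Equal Spacing

If the parameters may depend on $n$, as Theorem 2 allows, hardness appears in the simplest setting. We use a case of the bipartite planted clique conjecture; see Brennan and Bresler (2020).

**Assumption (BPC).** Consider a uniform $\kappa\times\kappa$ binary matrix, and the same matrix after a uniformly chosen square submatrix of side $\lfloor\kappa^{0.45}\rfloor$ is filled with ones. Every polynomial-time test between them has advantage $o(1)$.

**Theorem 4.** *For every $\alpha\in(0,1)$ there is a sequence of two-state models with stationary kernels, $\sigma=1$, $t_i=i$ and $n\to\infty$, all satisfying $D(\alpha,1)$, such that:*

*(a) Some test distinguishes the model from standard white noise with both errors tending to zero.*

*(b) Under (BPC), every polynomial-time test has advantage $o(1)$, and the sampling error of every polynomial-time algorithm converges to one.*

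Appendix D contains the proof. Theorems 2–4 together give the threshold.

**Corollary 1.** *Assume either (LPN) or (BPC), and fix $\alpha>0$ and $C\ge1$. A polynomial-time algorithm with sampling error at most $1/2$ on all models satisfying $D(\alpha,C)$ exists if and only if $\alpha\ge1$.*

## 5 Applications

Corollary 1 concerns a whole decay class. For a particular family of kernels, Theorem 1 can be applied directly.

### 5.1 Squared Exponential and State-Space Kernels

At a fixed sampling interval, the convolution kernels of Yu et al. (2025) satisfy $D(2,C)$ for some $C$. Therefore $O(n^2/\varepsilon^2)$ particles suffice for their model as the recording grows, for any fixed hyper-parameters.

Suppose instead that the curves are linear functions of a Gaussian Markov process in $\mathbb R^p$ and have variances at most $C\sigma^2$. This includes Matérn kernels of half-integer order. The off-diagonal block of $\Sigma_z$ then has rank at most $p$ and norm at most $Cn\sigma^2$. Inequality (B1) below gives $\Delta\le(1+C^2n^2)^p$. For fixed $p$, the cost is polynomial on every design, however dense.

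### 5.2 Long Memory

Let $t_i=i$, and let the curves be linear combinations of $p$ independent fractionally integrated noises with parameters $d_1,\dots,d_p\in(0,1/2)$. Their autocovariances decay like $h^{2d_r-1}$ and are not summable.

For a stationary Gaussian sequence with unit variance and partial autocorrelations $\phi_h$, the covariance matrix of $n$ consecutive values has determinant $\prod_{h<n}(1-\phi_h^2)^{n-h}$. Twice the mutual information across any cut is therefore at most $-\sum_{h<n}h\log(1-\phi_h^2)$. Here $\phi_h=d_r/(h-d_r)$ (Hosking 1981). By the data processing inequality,
$$\Delta=O\big(n^{d_1^2+\cdots+d_p^2}\big).$$
The cost is again polynomial, uniformly in the noise variance.

## 6 Discussion

The $M^n$ state sequences are not in themselves an obstacle. Polynomial-time inference survives conditional dependence as long as the curves carry $O(\log n)$ information across each time point. Decay at rate $1/h$ guarantees this, and no slower power guarantees tractability. Theorem 4 also shows that, below the threshold, even choosing between one and two states can be computationally hard.

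The upper bounds average over data from the model and do not address misspecification. Their constants can be large, and we have not optimized the polynomial exponents. One case remains open: whether sampling the entire sequence can be hard for a fixed stationary model on an equally spaced grid, where classification is easy by Remark 2.

## Appendix A Proof of the Sampling Error Bound

The first step is the conditional particle system argument of Andrieu et al. (2010, 2018) and Huggins and Roy (2019). We give it in full, with a bound that depends on the retained path.

Fix $y$ and write $\pi(z)=p(z\mid y)$. For a sequence $x$ of length $m$ and for $m\le l\le n$, put
$$\Lambda_{m,l}(x)=\frac{p(y_{m+1:l}\mid z_{1:m}=x,\,y_{1:m})}{p(y_{m+1:l}\mid y_{1:m})},\qquad g_m=\Lambda_{m,m+1}.$$
Then $\Lambda_{l,l}=\Lambda_{0,l}=1$. Let $P_m(x,x')$ be the probability that $z_{1:m+1}=x'$, given $z_{1:m}=x$ and $y_{1:m+1}$. Bayes' formula gives, for $m<l$,
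$$\Lambda_{m,l}(x)=g_m(x)\sum_{x'}P_m(x,x')\Lambda_{m+1,l}(x'),\qquad \pi(z)=\prod_{m<n}g_m(z_{1:m})P_m(z_{1:m},z_{1:m+1}). \tag{A1}$$

Set $\bar g_m=N^{-1}\sum_ig_m(X_m^i)$ and $D_l=\prod_{m<l}\bar g_m$, so that $D_n=\hat p(y)/p(y)$. Let $\mathrm E^z$ refer to the system in which particle 1 is forced to equal $z_{1:m}$ at each step, while the others are drawn as usual.

The output has $N^n$ possible ancestral index sequences, and these contribute equally. Along any one of them, the probability of the step from $z_{1:m}$ to $z_{1:m+1}$ is $g_mP_m/(N\bar g_m)$. Hence, for every nonnegative function $\Phi$,
$$\mathrm E\big[\mathbb I(\hat z=z)\Phi(D_n)\mid y\big]=\pi(z)\,\mathrm E^z[\Phi(D_n)/D_n]. \tag{A2}$$

**Lemma 1.** *Let $B_m=\max_{m\le l\le n}\Lambda_{m,l}(z_{1:m})$ and $S(z)=\sum_{m=1}^{n-1}\log(1+B_m/N)$. Then $\mathrm E^zD_n\le e^{S(z)}$.*

*Proof.* Write $\delta_m=\mathrm E^zD_m$. Fix $l$, and let $F_m=\mathrm E^z[D_mN^{-1}\sum_i\Lambda_{m,l}(X_m^i)]$. Separating particle 1 from the others and using (A1),
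$$F_{m+1}=(1-N^{-1})F_m+N^{-1}\delta_{m+1}\Lambda_{m+1,l}(z_{1:m+1}).$$
Since $F_0=1$ and $F_{l-1}=\delta_l$, we get $\delta_l\le1+N^{-1}\sum_{m=1}^{l-1}\delta_mB_m$. Induction gives $\delta_l\le\prod_{m=1}^{l-1}(1+B_m/N)$. ∎

By (A2) and Jensen's inequality, $\hat p(z\mid y)\ge\pi(z)e^{-S(z)}$. Both the total variation distance and the Kullback–Leibler divergence are therefore at most $\mathrm E_\pi S$. Also by (A2),
$$\mathrm E[D_n\mid y]=1,\qquad \mathrm E[D_n^{1/2}\mid y]\ge \mathrm E_\pi e^{-S/2}\ge1-\tfrac12\mathrm E_\pi S,$$
so $\mathrm E[(D_n^{1/2}-1)^2\mid y]\le \mathrm E_\pi S$. Since $\log(1+x)\le\sqrt x$, Theorem 1 follows by averaging over $y$ and applying the next lemma.

**Lemma 2.** *Under the joint law $P$ of $(z,y)$, we have $\mathrm E_PB_m^{1/2}\le\sqrt{3M\Delta}$.*

*Proof.* Use the subscripts $-$ and $+$ for indices up to $m$ and after $m$. Let $P'$ have density $p(z_-,y_-)\,p(y_+\mid y_-)$. Under $P'$, the sequence $\Lambda_{m,l}$, $l\ge m$, is the martingale of densities $dP/dP'$. Write $\Lambda=\Lambda_{m,n}$. Hölder's inequality and Doob's inequality in $L^{3/2}(P')$ give
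$$\mathrm E_PB_m^{1/2}=\mathrm E_{P'}[\Lambda B_m^{1/2}]\le\|\Lambda\|_{3/2}\,\|B_m\|_{3/2}^{1/2}\le\sqrt3\,\mathrm E_{P'}\Lambda^{3/2}=\sqrt3\,\mathrm E_P\Lambda^{1/2}.$$
By the Cauchy–Schwarz inequality,
$$(\mathrm E_P\Lambda^{1/2})^2\le \mathrm E_P\frac{p(y_+\mid z_-,y_-)}{p(y_+)}\cdot \mathrm E_P\frac{p(y_+)}{p(y_+\mid y_-)}.$$
The second factor equals one. By data processing for the $\chi^2$ divergence, the first is at most
$$\mathrm E_P\frac{p(z,y)}{p(z_-,y_-)p(z_+,y_+)}=\mathrm E_P\left[\frac{p(z_{m+1}\mid z_m)}{p(z_{m+1})}\cdot\frac{p(y\mid z)}{p(y_-\mid z)\,p(y_+\mid z)}\right].$$
Given $z$, let $\rho_i$ be the canonical correlations between $y_-$ and $y_+$. In canonical coordinates, the conditional expectation of the last ratio is a product of bivariate Gaussian integrals. It equals
$$\prod_i(1-\rho_i^2)^{-1}=|\Sigma_z^-||\Sigma_z^+|/|\Sigma_z|\le\Delta.$$
Finally, $p(z_{m+1}\mid z_m)\le1$ and $\mathrm E_P[1/p(z_{m+1})]\le M$. ∎

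## Appendix B Proof of Polynomial Cost

Let $X$ be the upper off-diagonal block of $\Sigma_z$, and let $\Omega=\Sigma_z^+-X^T(\Sigma_z^-)^{-1}X$. Both $\Sigma_z^-$ and $\Omega$ dominate $\sigma^2I$. The singular values of $(\Sigma_z^-)^{-1/2}X\Omega^{-1/2}$ are thus at most $\sigma^{-2}$ times those of $X$, and
$$\frac{|\Sigma_z^-||\Sigma_z^+|}{|\Sigma_z|}=\frac{|\Sigma_z^+|}{|\Omega|}\le|I+\sigma^{-4}X^TX|\le\exp(\sigma^{-4}\|X\|_F^2). \tag{B1}$$
At most $h$ pairs $i\le m<j$ have $j-i=h$, and each has $t_j-t_i\ge h$. Hence $\sigma^{-4}\|X\|_F^2\le C^2\sum_{h<n}h^{1-2\alpha}$. Taking $N=\lceil3M\Delta n^2/\varepsilon^2\rceil$ in Theorem 1 proves Theorem 2. ∎

## Appendix C Proof of Hardness for a Fixed Model

We use the following case of Bernstein's inequality (Vershynin 2018, Theorem 2.8.1). Let $W_1,\dots,W_L$ be independent, each a product of two centered jointly Gaussian variables of variance 2. Then, for an absolute constant $c_0>0$,
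$$P\Big(\Big|\sum_i(W_i-\mathrm EW_i)\Big|\ge x\Big)\le2\exp\{-c_0\min(x^2/L,\,x)\}. \tag{C1}$$
In this appendix, $z_t$ and $y_t$ denote the state and the observation at integer time $t$.

### C.1 The Universal Kernel

We may take $\varepsilon$ rational. Fix a rational $\gamma\in(0,(1-\alpha)/13]$ and a large power $\ell_0$ of 3, depending only on $\gamma$ and $\varepsilon$. For $j\ge0$, let $R_j$ be the largest power of 3 not exceeding $\ell_j^\gamma$, and set
$$\ell_{j+1}=R_j\ell_j,\qquad d_j=R_j^3,\qquad w_j=\ell_j/R_j^{10}.$$
For $\ell_0$ large, these are all powers of 3, and
$$3R_j\le R_{j+1}\le R_j^2,\qquad d_j\mid w_j,\qquad 3w_{j+1}\mid\ell_j,\qquad w_j\ge\ell_j^{1-10\gamma}\ge\ell_{j+1}^\alpha. \tag{C2}$$

The state space is $G=\mathbb F_2^2$. The chain starts from the uniform law and jumps to each other state at rate $q=\varepsilon/(24\ell_0)$. It is a random walk on $G$, so its increments over disjoint intervals are independent.

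A *channel* of level $j$ is a tuple $c=(j,r,u,v)$ with $1\le r<R_j$ and $u,v\in G$. Assign to the channels of level $j$, in lexicographic order, distinct binary words of length $3\log_3R_j-1$ that begin with $j$ ones followed by a zero. There are enough words, because there are fewer than $16R_j$ such channels and $\log_3R_j\ge j+6$. No assigned word is a prefix of another.

If $c$ has the word $(\beta_1,\beta_2,\dots)$, put $\theta_c=\sum_{i\ge1}\beta_i3^i$ and
$$A_c=-\theta_c+d_j\mathbb Z,\qquad B_c=1+\theta_c+d_j\mathbb Z,\qquad H_c=\{h\in1+2\theta_c+d_j\mathbb Z:\ |h-r\ell_j|<w_j\}.$$
The next lemma adapts the progression-free construction of Ruzsa and Szemerédi (1978).

**Lemma 3.** *The sets $A_c,B_c$, over all channels, are pairwise disjoint, and so are the sets $H_c$. If $s,t\in\bigcup_{c'}(A_{c'}\cup B_{c'})$ and $t-s\in H_c$, then $s\in A_c$ and $t\in B_c$.*

*Proof.* Modulo 3, the elements of $A_c$, $B_c$ and $H_c$ equal $0$, $1$ and $1$, respectively. For $s\in A_c$, $t\in B_c$ or $h\in H_c$, the lowest ternary digits of $-s$, $t-1$ or $h-1$ (taken modulo $d_j$) spell out the word of $c$. Since no word is a prefix of another, disjointness follows.

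If $t-s\in H_c$, reduction modulo 3 shows that $s\in A_{c'}$ and $t\in B_{c''}$ for some $c',c''$. Compare the ternary digits of $t-s-1$. There are no carries, so $\beta_i'+\beta_i''=2\beta_i$ up to the length of the shortest of the three words. This forces $\beta_i'=\beta_i''=\beta_i$. The shortest word is then a prefix of the others, so $c=c'=c''$. ∎

Define $k_{ab}(h)=\operatorname{Cov}(f_a(s),f_b(s+h))$ at integer lags by
$$k_{ab}(0)=\mathbb I(a=b),\qquad k_{ab}(h)=k_{ba}(-h)=w_j^{-1}(-1)^{u\cdot a+v\cdot b}\quad\text{for }h\in H_{(j,r,u,v)},$$
and set all other values to zero.

Since $|H_c|\le2w_j/d_j$, the absolute values of the off-diagonal entries in any row sum to at most $256\sum_jR_j^{-2}<1$. The kernel is therefore positive definite and absolutely summable. Every $h\in H_c$ lies in $(0,\ell_{j+1})$, so (C2) gives $|k_{ab}(h)|\le h^{-\alpha}$.

Extend the kernel to real lags as $\sum_hk_{ab}(h)\psi(t-h)$, where $\psi$ is a smooth positive definite function supported in $(-1/2,1/2)$ with $\psi(0)=1$. The extension is smooth. It is a covariance kernel because its spectral density is a nonnegative multiple of that of the sequence. This completes the model.

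A *$j$-block* is an interval $[i\ell_j,(i+1)\ell_j)$ with $i$ an integer. Each $(j+1)$-block consists of $R_j$ *children*, which are $j$-blocks.

A *link* on channel $c=(j,r,u,v)$ is a set of observation times joining a $j$-block $I$ to the block $I'=I+r\ell_j$. For each of the $R_j^{10}/3$ cells $F=[3iw_j,(3i+1)w_j)\subset I$, the link contains a *probe* with two halves,
$$F\cap A_c\qquad\text{and}\qquad(F+r\ell_j)\cap B_c.$$
Each half has $w_j/d_j$ points. The parts of the link in $I$ and in $I'$ are its *ports*.

By Lemma 3 and the spacing of the cells, distinct probes are disjoint and their observations are independent given $z$. Within a probe, every observation has variance 2. For $s$ in the first half and $t$ in the second,
$$\operatorname{Cov}(y_s,y_t\mid z)=w_j^{-1}(-1)^{u\cdot z_s+v\cdot z_t}. \tag{C3}$$
All other covariances vanish.

### C.2 Recovering a Block up to a Shift

The argument here is a multiscale synchronization, in the spirit of Abbe et al. (2018). The exponent one plays a similar role for order in one-dimensional spin glasses (Kotliar et al. 1983).

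Define a design $T(I)$ inside each block. It is empty for a $0$-block. For a $(j+1)$-block, it consists of the designs of the children and two links between every pair of children, one with $u=v=(1,0)$ and one with $u=v=(0,1)$.

Call a subset of a block *balanced* if it has equally many points in each child. By (C2), all ports of level at least one are balanced. So is $T(I)$, since each child contains $2(R_j-1)$ ports of level $j$, all of the same size.

**Lemma 4.** *For each $j$-block $I$ there are an estimate $\hat z^I$, computed from the data on $T(I)$, and a random shift $o_I\in G$, determined by those data and $z$, with the following property. Let*
$$E_I=\{t\in I\cap\mathbb Z:\ \hat z^I_t\ne z_t+o_I\}.$$
*If $j\ge1$, then $P(|E_I\cap S|>\varepsilon|S|)\le44/R_j$ for every fixed balanced $S\subset I$.*

*Proof.* We construct the estimates by induction. We arrange that $o_I+z_{\min I}$, and hence $E_I$, depends only on the data on $T(I)$ and the increments of $z$ within $I$. Every link in $T(I)$ has $u=v$, so by (C3) the conditional law of these data also depends only on those increments. The sets $E_I$ are therefore independent over distinct $j$-blocks.

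Call a $j$-block *good* if $E_I$ occupies a fraction at most $\varepsilon$ of each of its possible level-$j$ ports. There are at most $32R_j$ such ports. Put
$$b_j=\sup_IP(I\text{ is not good}),\qquad e_j=\sup_{I,\ t\in I}P(t\in E_I),$$
where $I$ ranges over the $j$-blocks. At level zero, take $\hat z^I=0$ and $o_I=z_{\min I}$. Then $b_0,e_0\le3q\ell_0=\varepsilon/8$. Suppose the construction has reached level $j$, with $e_j+b_j\le\varepsilon/2$.

*Reading a link.* Consider any level-$j$ link from $I$ to $I'$. For each probe, sum over its two halves to form
$$U=\sqrt{d_j/w_j}\sum_s(-1)^{u\cdot\hat z^I_s}y_s,\qquad V=\sqrt{d_j/w_j}\sum_t(-1)^{v\cdot\hat z^{I'}_t}y_t.$$
Condition on $z$ and the data of all links of lower level. The pairs $(U,V)$ are then independent and centered Gaussian, with variances 2 and covariance
$$d_j^{-1}(-1)^{u\cdot o_I+v\cdot o_{I'}}\mu\mu'.$$
Here $\mu,\mu'\in[-1,1]$, and each is at least one minus twice the error fraction on the corresponding half.

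We have $\mu\mu'\ge\mu+\mu'-1$. So if both ports have error fraction at most $\varepsilon$, the conditional means satisfy
$$\text{average over the probes of }\ (-1)^{u\cdot o_I+v\cdot o_{I'}}\,\mathrm E[UV]\ \ge\ \frac{1-4\varepsilon}{d_j}\ \ge\ \frac{0.6}{d_j}. \tag{C4}$$
Also $\operatorname{Var}(UV)\le5$. By Chebyshev's inequality, the sign of $\sum UV$ then reveals the bit $u\cdot o_I+v\cdot o_{I'}$, except with conditional probability at most
$$\frac{15R_j^{-10}}{0.36R_j^{-6}}\le42R_j^{-4}. \tag{C5}$$

*Merging the children.* Let $I$ have children $I_a$, with shifts $o_a$. The two links between $I_a$ and $I_b$ give an estimate $\hat\delta_{ab}=\hat\delta_{ba}$ of $o_a+o_b$. Put $\hat\delta_{aa}=0$.

By a fixed rule, choose a set $\mathcal K$ of more than $2R_j/3$ children and labels $\omega_b\in G$ such that $\hat\delta_{bb'}=\omega_b+\omega_{b'}$ throughout $\mathcal K$. If there is no such choice, put $\hat z^I=0$. Otherwise, define $\hat z^I$ on $I_a$ as $\hat z^{I_a}$ plus the most frequent value of $\hat\delta_{ab}+\omega_b$ over $b\in\mathcal K$, with ties broken by a fixed rule.

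Say that the merge *succeeds* if more than $2R_j/3$ children are good and every link between good children is read correctly. Hoeffding's inequality and (C5) bound the failure probability by
$$e^{-R_j/8}+42R_j^{-2}\le43R_j^{-2}.$$

On success, $\mathcal K$ exists and a strict majority of its members are good. The value $\omega_b+o_b$ is the same for all these good members; call it $o_I$. For each good child $I_a$, the most frequent value above is $o_a+o_I$. Thus $E_I\cap I_a=E_{I_a}$ for every good child. On failure, put $o_I=z_{\min I}$. In both cases $o_I+z_{\min I}$ depends only on the data and the increments, as required.

*The recursion.* On success, the error fraction on a balanced set $S$ is at most the average of $R_j$ independent variables in $[0,1]$. The variable for a child equals its error fraction on $S\cap I_a$ if the child is good, and equals one otherwise. Each has mean at most $e_j+b_j\le\varepsilon/2$. Therefore
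$$P\big(\text{success and }|E_I\cap S|>\varepsilon|S|\big)\le e^{-\varepsilon^2R_j/2}.$$
It follows, for $\ell_0$ large, that
$$b_{j+1}\le43R_j^{-2}+32R_{j+1}e^{-\varepsilon^2R_j/2}\le44R_j^{-2},\qquad e_{j+1}\le e_j+b_j+43R_j^{-2}.$$
Hence $e_{j+1}+b_{j+1}\le\varepsilon/4+87\sum_iR_i^{-2}\le\varepsilon/2$, which continues the induction. The probability in the lemma, at level $j+1$, is at most $44R_j^{-2}\le44/R_{j+1}$. ∎

### C.3 The Design and Statistical Recovery

Let $\kappa\to\infty$ through powers of 3. Draw independent uniform rows $x_1,\dots,x_{\kappa^4}\in\mathbb F_2^\kappa$. Let $J$ be minimal with $R_J\ge\kappa^6$. For large $\kappa$ we have $J\ge1$ and $R_J\le\kappa^{12}$, so $\ell_{J+1}$ is polynomial in $\kappa$.

Take every second $J$-block in $[0,2\kappa^5\ell_J)$. Label these blocks $I_{il}$, with $i\le\kappa^4$ and $l\le\kappa$, in lexicographic order. The design consists of all the sets $T(I_{il})$ and the following level-$J$ links, whenever both blocks exist.

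| Type | From | To | $u$ | $v$ |
|---|---|---|---|---|
| 1 | $I_{il}$ | $I_{i+1,l}$ | $(1,0)$ | $(1,0)$ |
| 2 | $I_{i,l-1}$ | $I_{il}$ | $(0,1)$ | $(x_{il},1)$ |
| 3 | $I_{i1}$ | $I_{i2}$ | $(x_{i1},1)$ | $(0,0)$ |
| 4 | $I_{i,\kappa-1}$ | $I_{i\kappa}$ | $(0,0)$ | $(0,1)$ |

In each link of type 4, keep only $L=d_J^2/\kappa^2$ equally spaced probes. This power of 3 lies between $R_{J-1}$ and $R_J^{10}/3$, so the thinned ports are still balanced.

The number of design points in each block does not depend on the rows. These numbers are asymptotically equal, because $|T(I_{il})|\ge\ell_J/\ell_0$ while the new links add $O(\ell_J/d_J)$ points to a block. The total size satisfies $\kappa\le n\le\kappa^{O(1)}$.

An array $(g_{il})$ with entries in $G$ satisfies $u\cdot g_I+v\cdot g_{I'}=0$ on all links of types 1–3 exactly when, for some $\xi\in\mathbb F_2^\kappa$,
$$g_{il}=g_{il}(\xi):=\Big(\xi_l,\ \sum_{l'\le l}x_{il'}\xi_{l'}\Big). \tag{C6}$$
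Indeed, type 1 makes the first coordinate independent of $i$, and types 2 and 3 determine the second coordinate. On the $i$th link of type 4, the corresponding expression equals $x_i\cdot\xi$.

*Proof of Theorem 3(a).* By Lemma 4 and a union bound over $O(\kappa^5)$ balanced sets, with probability $1-O(1/\kappa)$ the error fraction is at most $\varepsilon$ on every level-$J$ port in the design and on the design points of every block $I_{il}$. By (C5), all links of types 1–3 are then read correctly with probability $1-o(1)$. The equations read from them have solution set $\{o+g(\xi):\xi\in\mathbb F_2^\kappa\}$, where $o=(o_{il})$ is the array of true shifts.

Let $S_i=\sum UV$ over the $i$th link of type 4. Among the solutions $o'$, choose one that maximizes
$$\sum_i(-1)^{(0,1)\cdot o'_{i\kappa}}S_i.$$
The score of $o$ minus that of $o+g(\xi)$ is
$$2\sum_{i:\ x_i\cdot\xi=1}(-1)^{(0,1)\cdot o_{i\kappa}}S_i.$$
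By Hoeffding's inequality and a union bound, with probability $1-o(1)$ this sum has at least $\kappa^4/3$ terms for every $\xi\ne0$.

Condition on the rows, on $z$ and on the data of lower level. On the events above concerning the ports and the rows, (C4) and (C1) show that the difference is nonpositive with probability at most
$$\exp\{-\Omega(\kappa^4L/d_J^2)\}=e^{-\Omega(\kappa^2)}.$$
A union bound over $2^\kappa$ values of $\xi$ gives $o'=o$ with probability $1-o(1)$. The estimator equal to $\hat z^{I_{il}}+o'_{il}$ on $I_{il}$ then has accuracy at least $1-\varepsilon$. ∎

### C.4 Reduction from Learning Parity with Noise

**Lemma 5.** *There is a polynomial-time simulator that receives the rows $x_i$ and bits $\zeta_i$, and returns $(z^0,y)$ with the following property. Suppose that $\zeta_i$ is $x_i\cdot\xi$ flipped independently with probability $\eta$, and put $z=z^0+g_{il}(\xi)$ on $I_{il}$. Then the law of $(z,y)$ is within $o(1)$ of the model in total variation, uniformly over the rows and $\xi$.*

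*Proof.* Let $z^0$ consist of independent stationary copies of the chain on the blocks $I_{il}$. Adding a constant on each block preserves this law. The true chain is reset to a uniform state at rate $4q$, and the blocks are separated by gaps of length $\ell_J$. Its restriction to the blocks is therefore within $\kappa^5e^{-4q\ell_J}=o(1)$ of this law.

By (C3) and (C6), every probe outside the links of type 4 has the same conditional law under $z$ as under $z^0$. Generate these probes using $z^0$.

For the $i$th link of type 4, let $p_+$ be the density of its observations under $z^0$. Let $y^*$ be obtained from $y$ by negating the second half of every probe, and put $p_-(y)=p_+(y^*)$. The required density is $p_+$ if $x_i\cdot\xi=0$, and $p_-$ otherwise. Write
$$\bar p=\tfrac12(p_++p_-),\qquad p_\pm=\bar p\,(1\pm\tau),\qquad\tau'=\tau\,\mathbb I(|\tau|\le1-2\eta).$$
Draw $y$ from $\bar p$. Keep it with probability
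$$\frac12\Big\{1+\frac{(-1)^{\zeta_i}\tau'(y)}{1-2\eta}\Big\},$$
and otherwise replace it by $y^*$. We have $\bar p(y^*)=\bar p(y)$ and $\tau'(y^*)=-\tau'(y)$. So, after averaging over the flip in $\zeta_i$, the output has density $\bar p\,\{1+(-1)^{x_i\cdot\xi}\tau'\}$. Its distance from the required law is at most the $\bar p$-probability that $|\tau|>1-2\eta$.

Form $U,V$ as before, with $z^0$ in place of the estimates. Under $p_\pm$ they have covariance $\pm d_J^{-1}$, and
$$\log\frac{p_+}{p_-}=\frac{2d_J^{-1}}{4-d_J^{-2}}\sum UV.$$
This has mean $O(L/d_J^2)=O(\kappa^{-2})$. By (C1), its absolute value exceeds $\log\{(1-\eta)/\eta\}$ with probability $e^{-\Omega(\kappa^2)}$. That event is exactly $|\tau|>1-2\eta$. Summing over the $\kappa^4$ links proves the lemma. ∎

*Proof of Theorem 3(b).* Let $\mathrm{Acc}$ be the accuracy of a polynomial-time algorithm, and let $p\in\{1,2\}$. Then $\mathrm E\,\mathrm{Acc}^p$ is the probability that the algorithm is correct at $p$ independent uniform design points. We build a test for (LPN) in dimension $\kappa-3p$.

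Choose $p$ blocks independently, with probabilities proportional to their numbers of design points. Draw the rows $x_i$ of these blocks. For each chosen block $I_{il}$, consider three linear forms in $\xi$: the two coordinates of $g_{il}(\xi)$, and $x_i\cdot\xi$.

These $3p$ forms are linearly independent with probability $1-o(1)$. To see this, note that with probability $1-o(1)$ the chosen row indices are distinct, and the chosen column indices are distinct and lie in $[\sqrt\kappa,\kappa-\sqrt\kappa]$. The forms span the same space as the $p$ coordinate forms $\xi_l$ together with the part of each row up to $l$ and its part after $l$. These parts are independent, and each is uniform on a subspace of dimension at least $\sqrt\kappa$. Each therefore lies in the span of the preceding forms with probability at most $2^{5-\sqrt\kappa}$. If independence fails, the test rejects.

Complete the forms to a basis. This gives coordinates $(\xi',\xi'')$ for $\xi$, where $\xi''$ lists the values of the $3p$ forms. Choose $\xi''$ uniformly, and let $\xi'$ be the unknown LPN secret. Fill each remaining row from a challenge sample $(x',\zeta')$ as follows. Draw a uniform $x''$, take the row representing the form $x'\cdot\xi'+x''\cdot\xi''$, and give it the label $\zeta'+x''\cdot\xi''$. For the $p$ chosen rows, $x_i\cdot\xi$ is known, so generate their noisy labels directly.

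Run the simulator and then the algorithm. Pick a uniform design point $t$ in each chosen block. Accept if the algorithm outputs $z^0_t+g_{il}(\xi)$ at every picked point. The test knows these values.

With genuine LPN samples, Lemma 5 shows that the acceptance probability is $\mathrm E\,\mathrm{Acc}^p+o(1)$. With uniform challenge labels, the rows and labels depend on $\xi''$ only through the $p$ coordinates $x_i\cdot\xi$. The other $2p$ coordinates, which form the chosen $g_{il}(\xi)$, are uniform and independent of $z^0$ and of the algorithm's output. The acceptance probability is then $4^{-p}+o(1)$.

Thus (LPN) gives $\mathrm E\,\mathrm{Acc}\to1/4$ and $\mathrm E\,\mathrm{Acc}^2\to1/16$, so $\mathrm{Acc}\to1/4$ in probability. Applying this to the algorithm composed with each of the 24 permutations of $G$ gives the statement about relabeling. ∎

*Proof of Theorem 3(c).* Let $\mathcal B$ be the set of sequences that differ from the estimator in (a) at no more than $\varepsilon n$ points. This set is determined by the design and the data, and by (a) its expected posterior mass tends to one. If both the truth and an algorithm's output lie in $\mathcal B$, the accuracy is at least $1-2\varepsilon\ge0.8$. By (b), a polynomial-time output lies in $\mathcal B$ with probability $o(1)$. The sampling error therefore tends to one. ∎

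## Appendix D Proof of Hardness with Equal Spacing

Choose an integer $r\ge2$ with $r-1\ge\alpha(r+2)$, and set
$$\rho=\frac{\lfloor\kappa^{0.45}\rfloor}{\kappa},\quad\mu=\frac1{\log\kappa},\quad\theta=\mu^2\rho,\quad d=2\Big\lfloor\frac{\kappa^{0.9}}2\Big\rfloor,\quad T=\kappa^r,\quad n=\kappa^{r+2}.$$
Let $\varphi(t)\in\mathbb R^d$ have entries $\sqrt{2/T}\cos(2\pi lt/T)$ and $\sqrt{2/T}\sin(2\pi lt/T)$ for $1\le l\le d/2$. Then $\|\varphi(t)\|^2=d/T$, and $\sum_t\varphi(t)\varphi(t)^\top=I_d$ over any $T$ consecutive integers.

Take $f_1=0$ and $f_2(t)=\sqrt\theta\,\varphi(t)^\top g$ with $g\sim N(0,I_d)$. This kernel is stationary and bounded by $\theta d/T\le n^{-\alpha}$, so $D(\alpha,1)$ holds. The chain starts in state 1 and has rates $q_{12}=\rho d/n$ and $q_{21}=1/(\mu^2T)$.

**Detection.** Let $\mathcal Z$ be the set of sequences with at most $2\rho d$ runs of state 2, each of length at most $T$, and of total length at least $\rho d\mu^2T/4$.

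Consider a Poisson process of rate $d/n$ on $[0,n]$. Start an interval at each point, with an independent exponential length of mean $\mu^2T$. With probability $1-o(1)$ there are at most $2d$ intervals, all are shorter than $T$, and their starting points are more than $2T$ apart. The last property holds because $d^2T/n\to0$.

Mark each interval independently with probability $\rho$. The chain can be constructed by entering state 2 for the duration of each marked interval, ignoring marked starts that occur while it is already there. On the event above, it is in state 2 exactly on the marked intervals. Since $\rho d\to\infty$, the law of large numbers gives $P(z\in\mathcal Z)\to1$. Moreover,
$$|\mathcal Z|\le(n+2)^{4\rho d}=\exp(\kappa^{0.35+o(1)}).$$

For $z\in\mathcal Z$, the matrix $K_z$ has at most $d$ nonzero eigenvalues $\lambda_i$. Each is at most $2\theta\rho d\le1$, and their sum is at least $\theta\rho d^2\mu^2/4$. By the Cauchy–Schwarz inequality, $\sum_i\lambda_i^2\ge\kappa^{0.5-o(1)}$. If $p_0$ is the white noise density, then
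$$\int\sqrt{p(y\mid z)\,p_0(y)}\,dy=\prod_i\frac{(1+\lambda_i)^{1/4}}{(1+\lambda_i/2)^{1/2}}\le\exp(-\kappa^{0.5-o(1)}).$$
This integral bounds both errors of the likelihood ratio test between $p(\cdot\mid z)$ and $p_0$.

Call $z$ a *witness* for $y$ if $z\in\mathcal Z$ and $p(y\mid z)>p_0(y)$. Under the model, the true sequence is a witness with probability $1-o(1)$. Under white noise, a union bound over $\mathcal Z$ shows that a witness exists with probability $o(1)$. Testing for the existence of a witness proves Theorem 4(a).

**Reduction.** We first pass from (BPC) to sparse principal component analysis, whose hardness goes back to Berthet and Rigollet (2013). The two steps follow Ma and Wu (2015) and Brennan et al. (2018).

Let $\phi$ be the standard normal density. Replace each entry 1 of the input matrix by a draw from $N(\mu,1)$. Replace each entry 0 by a draw from the density proportional to $\{2\phi(x)-\phi(x-\mu)\}_+$. The expression in braces is negative only for $x>(\log2)/\mu$. A fair bit is therefore mapped to within $e^{-\Omega(\log^2\kappa)}$ of $N(0,1)$.

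Up to total variation $o(1)$, the result is $\mu vu^\top+\Xi$. Here $\Xi$ has independent standard normal entries, and $v,u$ indicate the planted rows and columns. In the unplanted case, $v=0$.

Multiply on the right by a uniformly random $\kappa\times d$ matrix with orthonormal columns, and keep the first $2d$ rows. We use two results of Diaconis and Freedman (1980, 1987), each with total variation error $O(d/\kappa)$:

- A sample of size $2d$ drawn without replacement from $\kappa$ binary values is close to a sample drawn with replacement.
- The first $d$ coordinates of a uniform point on the sphere of radius $\sqrt\kappa$ in $\mathbb R^\kappa$ are close to $N(0,I_d)$.

Thus, up to $o(1)$, the retained rows are
$$X_b=\sqrt\theta\,v_b\,g+\Xi_b,\qquad b\le2d,$$
with $g,\Xi_1,\Xi_2,\dots$ independent $N(0,I_d)$. The $v_b$ are independent Bernoulli$(\rho)$ in the planted case and zero otherwise.

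Now generate the Poisson intervals above, without marks, and stop if they violate the stated bounds on number, length and separation. For the $b$th interval, project a fresh $N(0,I_T)$ vector onto the orthogonal complement of the $d$ coordinate functions of $\varphi$. Extend it periodically to a sequence $\epsilon^b$, and set
$$y_t=\varphi(t)^\top X_b+\epsilon^b_t$$
on that interval. Use fresh white noise elsewhere.

On the $b$th interval, $y_t$ equals $v_bf_2(t)$ plus standard white noise, so the $v_b$ act as the marks. Up to total variation $o(1)$, a planted matrix is mapped to the two-state model and an unplanted matrix to white noise. Under (BPC), every polynomial-time test between these therefore has advantage $o(1)$.

Finally, suppose that a polynomial-time algorithm has sampling error at most $1-\delta$ for infinitely many $\kappa$, with $\delta>0$ fixed. An exact posterior draw has the same joint law with $y$ as the true sequence. The algorithm thus returns a witness with probability at least $\delta-o(1)$ under the model, and with probability $o(1)$ under white noise. Checking whether its output is a witness is a polynomial-time test, which is a contradiction. This proves Theorem 4(b). ∎
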